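\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\def\N{\mathbb N}
\def\R{\mathbb R}
\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\CAT}{\textup{CAT}}
\DeclareMathOperator*{\Argmin}{argmin}
\DeclareMathOperator{\Fix}{\mathcal{F}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diam}{diam}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks
\title[Ray's theorem in geodesic spaces]
{Ray's theorem in geodesic spaces with curvature bounded above}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
By a theorem of Ray, a closed convex subset of a Hilbert space has the fixed point property for nonexpansive mappings only if it is bounded. This fails in $\CAT(0)$ spaces. We prove that its spherical counterpart holds with no additional hypothesis: a complete $\CAT(1)$ space of diameter at most $\pi/2$ has the fixed point property if and only if its radius is less than $\pi/2$. In admissible spaces, the same condition is necessary and sufficient for the convergence of all iterations of proximal type. We also characterize the fixed point property for closed balls of radius $\pi/2$ and for all closed convex subsets of Hilbert spheres. The proofs rest on the fact that a set of diameter and radius $\pi/2$ always produces an approximate nonexpansive retraction onto the positive part of the unit sphere of $\ell^2$.
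\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

We prove the following two theorems. They show that spherical boundedness, the hypothesis behind existence and convergence results for the proximal point algorithm in $\CAT(1)$ spaces, is exactly what the fixed point theory of these spaces requires.

\begin{theorem}\label{thm:admissible}
For an admissible complete $\CAT(1)$ space $X$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\rad X<\pi/2$;
\item[(ii)] every sequence in $X$ is spherically bounded;
\item[(iii)] every nonexpansive mapping of $X$ into itself has a fixed point;
\item[(iv)] every firmly vicinal mapping of $X$ into itself has a fixed point;
\item[(v)] $\{R^nx\}$ is $\Delta$-convergent for every firmly vicinal mapping $R$ of $X$ into itself and every $x\in X$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:general}
For an arbitrary complete $\CAT(1)$ space $X$, the following are equivalent.
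\begin{enumerate}
\item[(i)] $\rad A<\pi/2$ for every nonempty subset $A$ of $X$ with $\diam A\leq \pi/2$;
\item[(ii)] every sequence in $X$ of diameter at most $\pi/2$ is spherically bounded;
\item[(iii)] every nonexpansive mapping of $X$ into itself with an orbit of diameter at most $\pi/2$ has a fixed point.
\end{enumerate}
\end{theorem}

Here $\rad A=\inf_{y\in X}\sup_{x\in A}d(y,x)$. Following Kimura and Kohsaka~\cite{KK17}, we call $X$ admissible when all of its distances are less than $\pi/2$, and we call a sequence $\{x_n\}$ spherically bounded when
\begin{align*}
\inf_{y\in X}\limsup_{n\to\infty}d(y,x_n)<\frac{\pi}{2}.
\end{align*}
Firmly vicinal mappings are defined by~\eqref{eq:vicinal} below. A metric space has the fixed point property if each of its nonexpansive self-mappings has a fixed point.

Bounded closed convex subsets of Hilbert spaces have the fixed point property by the classical theorems of Browder, G\"ohde, and Kirk. In 1980, Ray proved the converse.

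\begin{theorem}[\cite{Ray}]\label{thm:Ray}
A nonempty closed convex subset of a real Hilbert space has the fixed point property if and only if it is bounded.
\end{theorem}

Sine~\cite{Sine} found a shorter proof, and Kohsaka~\cite{Kohsaka15} showed that the mapping without fixed points can be taken to be firmly nonexpansive. Since the firmly nonexpansive mappings are the resolvents of monotone operators, this complements Rockafellar's theorem~\cite{Rockafellar} that a proximal sequence is bounded precisely when a zero exists.

Theorem~\ref{thm:Ray} does not extend to $\CAT(0)$ spaces. There are unbounded closed convex sets with the fixed point property in the hyperbolic Hilbert ball~\cite{GR} and in $\R$-trees~\cite{EK}; see also~\cite{EP}. In fact, a complete $\CAT(\kappa)$ space with $\kappa<0$ has this property if and only if it contains no geodesic ray; see Pi\k{a}tek~\cite{Piatek}.

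In $\CAT(1)$ spaces, the number $\pi/2$ plays the role of infinity. Esp\'{\i}nola and Fern\'andez-Le\'on~\cite{EF} proved that a complete $\CAT(1)$ space of radius less than $\pi/2$ has the fixed point property. The standard example showing that this constant is optimal is the shift on
\begin{align*}
S_+=\bigl\{b\in\ell^2: \norm{b}=1 \textrm{ and } b_n\geq 0 \textrm{ for all } n\bigr\},
\end{align*}
whose diameter and radius in the spherical metric both equal $\pi/2$; compare~\cite{BL}. Admissible spaces can also have radius $\pi/2$. The set of nonincreasing sequences in $S_+$ is an example.

Kimura and Kohsaka~\cite{KK16} defined the resolvent of a proper lower semicontinuous convex function $f$ on an admissible complete $\CAT(1)$ space by
\begin{align*}
Rx=\Argmin_{y\in X}\bigl\{f(y)+\tan d(y,x)\sin d(y,x)\bigr\}.
\end{align*}
With $C_z=\cos d(Rz,z)$, it satisfies
\begin{align}
\begin{split}\label{eq:vicinal}
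&\Bigl(C_x^2(1+C_y^2)C_y+C_y^2(1+C_x^2)C_x\Bigr)\cos d(Rx,Ry)\\
&\quad\geq C_x^2(1+C_y^2)\cos d(Rx,y)+C_y^2(1+C_x^2)\cos d(Ry,x)
\end{split}
\end{align}
for all $x,y\in X$. In~\cite{KK17} they deduced from inequalities of this kind a version of Rockafellar's theorem in which spherical boundedness replaces boundedness. Kohsaka~\cite{Kohsaka18} called an arbitrary mapping satisfying~\eqref{eq:vicinal} firmly vicinal. These mappings are spherical counterparts of firmly nonexpansive mappings, and their iteration is the abstract form of the proximal point algorithm with constant step size.

Thus the sufficiency of condition~(i) in our theorems is essentially known. What is new is its necessity, which to our knowledge had not been established even for convex subsets of Hilbert spheres. In a Hilbert space, a mapping without fixed points is obtained from the resolvent of a linear functional that is not bounded below on the given set. This route is closed in a $\CAT(1)$ space. There are no linear functionals, and neither metric projections nor geodesic averages of nonexpansive mappings need be nonexpansive.

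We show instead that the example $S_+$ is the only obstruction. If condition~(i) of Theorem~\ref{thm:general} fails, then there are nonexpansive mappings $E\colon S_+\to X$ and $P\colon X\to S_+$ such that $PE$ is as close to the identity as we wish. They carry the shift over to $X$. We assume no lower curvature bound, no extendability of geodesics, and nothing about convex hulls of finite sets.

The construction borrows three ideas. We apply Reshetnyak's quadruple inequality in the Euclidean cone over $X$, as is done for a different purpose in~\cite{BBS}. The mapping $P$ comes from averaging gradients of Lipschitz functions, a device going back to Lindenstrauss~\cite{Lindenstrauss}. The idea of compensating for positive curvature by a drift toward a fixed pole appears in the short retractions of Lytchak and Petrunin~\cite{LP}.

Section~\ref{sec:pre} lists the known results that we use. Section~\ref{sec:fund} develops a calculus in the cone and associates a firmly vicinal mapping with each nonexpansive one. In Section~\ref{sec:Ray}, we construct $E$ and $P$ in Theorem~\ref{thm:orthant} and then prove Theorems~\ref{thm:admissible} and~\ref{thm:general}. Section~\ref{sec:cor} treats balls, Hilbert spheres, and $\CAT(\kappa)$ spaces, and shows that the restrictions on diameter and radius are sharp.

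\section{Preliminaries}\label{sec:pre}

We write $\N=\{1,2,\dots\}$, and $\Fix(T)$ stands for the fixed point set of a mapping $T$. All metric spaces are nonempty.

A metric space $X$ is a $\CAT(1)$ space if any two points at distance less than $\pi$ are joined by a geodesic and every geodesic triangle of perimeter less than $2\pi$ is at least as thin as its comparison triangle in the unit two-sphere. A subset is convex if it contains the geodesic between any two of its points at distance less than $\pi$. Our reference for these spaces and for $\CAT(0)$ spaces is~\cite{BH}.

The unit sphere $S_H$ of a real Hilbert space $H$, with the metric $\rho(b,c)=\arccos(b\cdot c)$, is a complete $\CAT(1)$ space called a Hilbert sphere. Here the dot denotes the inner product. We equip $S_+$ with $\rho$ and denote the standard basis of $\ell^2$ by $\{e_n\}$.

An asymptotic center of a sequence $\{x_n\}$ in $X$ is a minimizer of the function $y\mapsto\limsup_n d(y,x_n)$. The sequence is $\Delta$-convergent to $p$ if $p$ is the only asymptotic center of each of its subsequences.

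\begin{lemma}[{\cite[Proposition~4.1]{EF}}]\label{lem:center}
A spherically bounded sequence in a complete $\CAT(1)$ space has exactly one asymptotic center.
\end{lemma}

\begin{lemma}[See~{\cite[Lemma~2.4]{KK17}}]\label{lem:Delta}
Let $\{x_n\}$ be a spherically bounded sequence in a complete $\CAT(1)$ space. Suppose that $\{d(z,x_n)\}$ converges whenever $z$ is the $\Delta$-limit of a subsequence of $\{x_n\}$. Then $\{x_n\}$ is $\Delta$-convergent.
\end{lemma}

\begin{lemma}[{\cite[Theorem~4.1]{KK17}}]\label{lem:argmax}
Let $\{z_n\}$ be a spherically bounded sequence in an admissible complete $\CAT(1)$ space $X$, and let $\beta_n>0$ satisfy $\sum_n\beta_n=\infty$. Then the function
\begin{align*}
g(y)=\liminf_{n\to\infty}\frac{\sum_{k=1}^n\beta_k\cos d(y,z_k)}{\sum_{k=1}^n\beta_k}
\end{align*}
has exactly one maximizer on $X$.
\end{lemma}

We also need two facts about a complete $\CAT(0)$ space $(Y,D)$. The first is Reshetnyak's quadruple inequality.

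\begin{lemma}[See~\cite{BN}]\label{lem:quadruple}
For all $v,v',w,w'\in Y$,
\begin{align*}
\abs{D(v,w')^2+D(v',w)^2-D(v,w)^2-D(v',w')^2}\leq 2D(v,v')D(w,w').
\end{align*}
\end{lemma}

\begin{lemma}[See~{\cite[Section~2.2]{Bacak}}]\label{lem:prox}
If $f$ is a continuous convex real function on $Y$ and $o\in Y$, then $f+D(\,\cdot\,,o)^2/2$ has a unique minimizer $z$, and
\begin{align*}
f(z)+\frac12D(z,o)^2+\frac12D(z,w)^2\leq f(w)+\frac12D(w,o)^2
\end{align*}
for all $w\in Y$.
\end{lemma}

The Euclidean cone $Y$ over a complete $\CAT(1)$ space $X$ consists of the symbols $rx$ with $r\geq0$ and $x\in X$, where all the symbols $0x$ are identified with one point $0$. We put
\begin{align*}
\abs{rx}=r,\qquad \ip{rx}{sy}=rs\cos\min\{d(x,y),\pi\},
\end{align*}
and
\begin{align*}
D(v,w)^2=\abs{v}^2+\abs{w}^2-2\ip{v}{w}.
\end{align*}
By Berestovskii's theorem, $(Y,D)$ is a complete $\CAT(0)$ space; see~\cite[I.5.9 and II.3.14]{BH}. Points of $Y$ can be multiplied by nonnegative numbers, and we identify $X$ with $\{v\in Y:\abs{v}=1\}$.

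For $v,w\in Y$, we define $v+w$ to be twice the midpoint of $v$ and $w$. This operation is commutative and satisfies $v+0=v$. It need not be associative.

\section{Fundamental properties of cones and resolvents in $\CAT(1)$ spaces}\label{sec:fund}

In this section, $X$ is a complete $\CAT(1)$ space and $Y$ is the cone over it. The pairing $\ip{\,\cdot\,}{\,\cdot\,}$ is not additive, but the following properties can be used in place of additivity.

\begin{lemma}\label{lem:cone}
Let $v,v',w,w',z\in Y$, $p\in X$, and $s,t\geq0$. Then the following hold.
\begin{enumerate}
\item[(i)] The function $\ip{v}{\,\cdot\,}-\ip{v'}{\,\cdot\,}$ is $D(v,v')$-Lipschitz on $Y$. In particular, $\ip{v}{\,\cdot\,}$ is $\abs{v}$-Lipschitz;
\item[(ii)] $\ip{\,\cdot\,}{z}$ is concave, and $\ip{v+w}{z}\geq\ip{v}{z}+\ip{w}{z}$;
\item[(iii)] $\ip{v+w}{v}=\abs{v}^2+\ip{v}{w}$ and $\abs{v+w}^2=\abs{v}^2+2\ip{v}{w}+\abs{w}^2$;
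\item[(iv)] $D(v+sp,w+tp)^2\leq D(v,w)^2+(s-t)^2+2(s-t)\bigl(\ip{v}{p}-\ip{w}{p}\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~(i) is Lemma~\ref{lem:quadruple} written in terms of the pairing. For each $r>0$, the function
\begin{align*}
v\mapsto\frac{r^2\abs{z}^2-D(v,rz)^2}{2r}=\ip{v}{z}-\frac{\abs{v}^2}{2r}
\end{align*}
is concave, because $Y$ is a $\CAT(0)$ space. Letting $r\to\infty$, we see that $\ip{\,\cdot\,}{z}$ is concave. Evaluating it at the midpoint of $v$ and $w$ gives~(ii).

The points $0$, $v$, and $w$ lie in a convex subcone of $Y$ which is isometric to a ray, a planar sector, or a line. On this subcone, the sum and the pairing are the Euclidean ones. This proves~(iii). Finally, two applications of~(ii) give
\begin{align*}
\ip{v+sp}{w+tp}\geq\ip{v}{w}+t\ip{v}{p}+s\ip{w}{p}+st,
\end{align*}
and~(iv) follows when we expand $\abs{v+sp}^2$ and $\abs{w+tp}^2$ by~(iii).
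\end{proof}

For $p\in X$, $v\in Y$, and $\alpha\geq\ip{v}{p}$, we put
\begin{align*}
Q_p(v,\alpha)=v+\bigl(\alpha-\ip{v}{p}\bigr)p.
\end{align*}
In a Hilbert space, this operation raises the $p$-coordinate of $v$ to $\alpha$ and leaves the other coordinates unchanged. Parts~(iii) and~(iv) of Lemma~\ref{lem:cone} immediately yield the following.

\begin{corollary}\label{cor:Q}
If $\alpha\geq\ip{v}{p}$ and $\beta\geq\ip{w}{p}$, then
\begin{align}\label{eq:Q-a}
\ip{Q_p(v,\alpha)}{p}=\alpha,\qquad
\abs{Q_p(v,\alpha)}^2=\abs{v}^2+\alpha^2-\ip{v}{p}^2,
\end{align}
and
\begin{align}\label{eq:Q-b}
D\bigl(Q_p(v,\alpha),Q_p(w,\beta)\bigr)^2
\leq D(v,w)^2+(\alpha-\beta)^2-\bigl(\ip{v}{p}-\ip{w}{p}\bigr)^2.
\end{align}
\end{corollary}

The next lemma provides almost orthogonal directions. It also shows that a step in such a direction hardly changes the earlier coordinates.

\begin{lemma}\label{lem:acute}
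Let $A$ be a nonempty subset of $X$ with $\diam A\leq\pi/2\leq\rad A$. Let $K$ be the smallest closed subset of $Y$ which contains $A$ and is stable under sums and nonnegative multiples. Then the following hold.
\begin{enumerate}
\item[(i)] $\ip{v}{w}\geq0$ for all $v,w\in K$;
\item[(ii)] for each nonempty compact subset $L$ of $K$ and each $\varepsilon>0$, there exists $y\in A$ such that $\ip{v}{y}\leq\varepsilon$ for all $v\in L$;
\item[(iii)] if $v\in K$, $p,q\in A$, $s\geq0$, and $t>0$, then
\begin{align*}
0\leq\ip{v+sp}{q}-\ip{v}{q}\leq\frac{t}{2}+\frac{s}{t}\ip{v+tq}{p}.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
For $M\subset Y$, let $M^*$ be the set of all $w\in Y$ such that $\ip{v}{w}\geq0$ for all $v\in M$. By Lemma~\ref{lem:cone}, this set is closed and stable under sums and nonnegative multiples. Since $A\subset A^*$, we have $K\subset A^*$. This means that $A\subset K^*$, and hence $K\subset K^*$. Thus~(i) holds.

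To prove~(ii), take an $\varepsilon/2$-net $v_1,\dots,v_m$ in $L$ and let $z$ be the sum of these points, bracketed in any way. There exists $y\in A$ with $\ip{z}{y}\leq\varepsilon/2$. Otherwise $z\neq0$, and $A$ would lie in a ball of radius less than $\pi/2$ about $z/\abs{z}$. By Lemma~\ref{lem:cone}(ii), we have $\sum_i\ip{v_i}{y}\leq\varepsilon/2$. All the terms are nonnegative, so each is at most $\varepsilon/2$. Since $\ip{\,\cdot\,}{y}$ is $1$-Lipschitz, (ii) follows.

The first inequality of~(iii) follows from~(i) and Lemma~\ref{lem:cone}(ii). For the second, put $z=v+sp$, $z'=v+tq$, and $\eta=\ip{z'}{p}\geq0$. Lemma~\ref{lem:cone} gives
\begin{align*}
\ip{z}{z'}\geq\ip{z}{v}+t\ip{z}{q}=\abs{v}^2+s\ip{v}{p}+t\ip{z}{q}
\end{align*}
and hence
\begin{align*}
D(z,z')^2\leq s^2+t^2-2t\bigl(\ip{z}{q}-\ip{v}{q}\bigr).
\end{align*}
We also have $D(z,z')\geq\ip{z}{p}-\ip{z'}{p}\geq s-\eta$. Therefore $D(z,z')^2\geq s^2-2s\eta$, which is trivially true when $s<\eta$. Comparing the two estimates proves~(iii).
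\end{proof}

We turn to firmly vicinal mappings. Put $\psi(c)=1+1/c^2$ for $c>0$. After division by $C_x^2C_y^2$, the inequality~\eqref{eq:vicinal} reads
\begin{align}
\begin{split}\label{eq:V}
&\psi(C_x)\bigl(\ip{x}{Ry}-C_x\ip{Rx}{Ry}\bigr)\\
&\quad+\psi(C_y)\bigl(\ip{y}{Rx}-C_y\ip{Rx}{Ry}\bigr)\leq0.
\end{split}
\end{align}
The following lemma constructs a resolvent for a nonexpansive mapping.

\begin{lemma}\label{lem:resolvent}
Suppose that $X$ is admissible, and let $T$ be a nonexpansive mapping of $X$ into itself. Then there exists a firmly vicinal mapping $R$ of $X$ into itself such that $\Fix(R)=\Fix(T)$.
\end{lemma}

\begin{proof}
Extend $T$ to $Y$ by $T(rx)=rTx$. The extension preserves $\abs{\,\cdot\,}$ and is nonexpansive with respect to $D$. By admissibility, the pairing of any two nonzero points of $Y$ is positive. Fix $p\in X$, and for $u,w\in X$ put
\begin{align*}
q(u)=1-\ip{Tu}{u},\qquad
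B(u,w)=\ip{u}{w}-\ip{Tu}{w}-q(u)\frac{\ip{p}{w}}{\ip{p}{u}}.
\end{align*}
For $\alpha,\beta>0$, Lemma~\ref{lem:cone}(i) gives
\begin{align*}
&\alpha^2\ip{Tu}{u}+\beta^2\ip{Tw}{w}-\alpha\beta\bigl(\ip{Tu}{w}+\ip{Tw}{u}\bigr)\\
&\quad\leq D(\alpha Tu,\beta Tw)D(\alpha u,\beta w)
\leq\alpha^2+\beta^2-2\alpha\beta\ip{u}{w}.
\end{align*}
Taking $\alpha=\ip{p}{w}$ and $\beta=\ip{p}{u}$ and dividing by $\alpha\beta$, we obtain
\begin{align}\label{eq:monotone}
B(u,w)+B(w,u)\leq0.
\end{align}

Fix $x\in X$. We claim that for each $\mu>0$ there exists $u_\mu\in X$ such that
\begin{align}\label{eq:umu}
\mu\left(\frac{\ip{x}{w}}{\ip{x}{u_\mu}}-\ip{u_\mu}{w}\right)\leq B(u_\mu,w)
\end{align}
for all $w\in X$. For $v\in Y$ and $\tau\geq0$, consider the continuous concave function
\begin{align*}
L(w)=\mu\ip{x}{w}+\ip{v}{w}+\tau\ip{p}{w}
\end{align*}
on $Y$. Lemma~\ref{lem:prox}, with $f=-L/(1+\mu)$ and $o=0$, yields a point $z=Z(v,\tau)$ such that
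\begin{align}\label{eq:L-a}
L(w)-L(z)\leq(1+\mu)\bigl(\ip{z}{w}-\abs{z}^2\bigr)
\end{align}
for all $w\in Y$. Replace $w$ by $rw$ and consider $r\to\infty$ and $r=0$. This shows that
\begin{align}\label{eq:L-b}
L(w)\leq(1+\mu)\ip{z}{w}\quad\textrm{for all } w\in Y,
\qquad L(z)=(1+\mu)\abs{z}^2.
\end{align}
Let $L'$ and $z'$ correspond to another pair $(v',\tau')$. Adding the two instances of~\eqref{eq:L-a} and using Lemma~\ref{lem:cone}(i), we get
\begin{align*}
(1+\mu)D(z,z')^2&\leq(L-L')(z)-(L-L')(z')\\
&\leq\bigl(D(v,v')+\abs{\tau-\tau'}\bigr)D(z,z').
\end{align*}
Hence $z\mapsto Z(Tz,\tau)$ is a strict contraction of $Y$, and its fixed point $z_\tau$ satisfies $D(z_\tau,z_{\tau'})\leq\abs{\tau-\tau'}/\mu$.

Taking $w=x$ and $w=p$ in~\eqref{eq:L-b}, we find that $(1+\mu)\abs{z_\tau}\geq\max\{\mu,\tau\}$. The equality in~\eqref{eq:L-b} can be written as
\begin{align}\label{eq:L-c}
\mu\bigl(\ip{x}{z_\tau}-\abs{z_\tau}^2\bigr)
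=\abs{z_\tau}^2-\ip{Tz_\tau}{z_\tau}-\tau\ip{p}{z_\tau}.
\end{align}
The right hand side is nonnegative for $\tau=0$. The left hand side is negative for $\tau>1+\mu$, since then $\abs{z_\tau}>1$. So both sides vanish for some $\tau\geq0$. For this $\tau$, the point $u_\mu=z_\tau/\abs{z_\tau}$ satisfies
\begin{align*}
\abs{z_\tau}=\ip{x}{u_\mu}\quad\textrm{and}\quad
\frac{\tau}{\abs{z_\tau}}=\frac{q(u_\mu)}{\ip{p}{u_\mu}}.
\end{align*}
Dividing the inequality in~\eqref{eq:L-b} by $\abs{z_\tau}$, we obtain~\eqref{eq:umu}.

We next choose $\mu$. Put $c(\mu)=\ip{x}{u_\mu}$. Let $\mu<\nu$ and $r=c(\nu)/c(\mu)$. By~\eqref{eq:monotone} and~\eqref{eq:umu},
\begin{align*}
\mu r+\frac{\nu}{r}\leq(\mu+\nu)\ip{u_\mu}{u_\nu}\leq\mu+\nu.
\end{align*}
Thus $(r-1)(\mu r-\nu)\leq0$, that is, $1\leq r\leq\nu/\mu$. Hence $c$ is continuous and nondecreasing. The function $\mu-c(\mu)-1/c(\mu)$ is negative at $\mu=1$ and positive for $\mu>1+1/c(1)$, so it has a zero $\mu$. We define $Rx=u_\mu$ for such a zero. Then $\mu=C_x\psi(C_x)$, and~\eqref{eq:umu} becomes
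\begin{align}\label{eq:R}
\psi(C_x)\bigl(\ip{x}{w}-C_x\ip{Rx}{w}\bigr)\leq B(Rx,w)
\end{align}
for all $x,w\in X$. Together with~\eqref{eq:monotone}, this gives~\eqref{eq:V}. So $R$ is firmly vicinal.

If $Rx=x$, then~\eqref{eq:R} yields $0\leq B(x,Tx)\leq\ip{x}{Tx}-1$, and hence $Tx=x$. Conversely, if $Tx=x$, then $B(x,\,\cdot\,)=0$, and so $B(Rx,x)\leq0$ by~\eqref{eq:monotone}. Taking $w=x$ in~\eqref{eq:R} gives $C_x=1$, that is, $Rx=x$.
\end{proof}

The last lemma of this section is essentially due to Kohsaka~\cite{Kohsaka18}, and its existence part follows the argument for~\cite[Theorem~1.1]{KK17}. We include a proof because we need it with no assumption on the lengths of the steps.

\begin{lemma}\label{lem:iteration}
Suppose that $X$ is admissible. Let $R$ be a firmly vicinal mapping of $X$ into itself and $x$ a point of $X$ such that $\{R^nx\}$ is spherically bounded. Then $\Fix(R)$ is nonempty and $\{R^nx\}$ is $\Delta$-convergent.
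\end{lemma}

\begin{proof}
Put $x_n=R^nx$ and $c_n=\ip{x_n}{x_{n+1}}$. Applying~\eqref{eq:V} to $x_n$ and $x_{n+1}$ and using $\ip{x_n}{x_{n+2}}\geq0$, we get
\begin{align*}
\psi(c_{n+1})(1-c_{n+1}^2)\leq\psi(c_n)c_nc_{n+1}\leq\frac{2c_{n+1}}{c_n}.
\end{align*}
Hence $c_n(1-c_{n+1}^4)\leq2c_{n+1}^3$. If $c_{n+1}\leq1/2$, this forces $c_n\leq c_{n+1}$. Therefore $c_n\geq\min\{c_1,1/2\}$ for all $n$, and the numbers $\beta_n=1/\psi(c_n)$ are bounded away from zero.

For each $z\in X$, the inequality~\eqref{eq:V} applied to $x_n$ and $z$ implies
\begin{align}\label{eq:telescope}
\psi(C_z)\beta_n\bigl(\ip{x_{n+1}}{z}-\ip{x_{n+1}}{Rz}\bigr)
\leq\ip{x_{n+1}}{Rz}-\ip{x_n}{Rz}.
\end{align}
Let $g$ be the function in Lemma~\ref{lem:argmax} with $z_n=x_{n+1}$. The right hand side of~\eqref{eq:telescope} has bounded partial sums, so $g(z)\leq g(Rz)$ for all $z\in X$. Thus the unique maximizer of $g$ is a fixed point of $R$.

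If $u\in\Fix(R)$, then~\eqref{eq:V} gives $0<\ip{x_n}{u}\leq c_n\ip{x_{n+1}}{u}$. Hence $\{d(u,x_n)\}$ is nonincreasing and $c_n\to1$. Now let a subsequence $\{x_{n_i}\}$ be $\Delta$-convergent to $z$. The right hand side of~\eqref{eq:telescope} tends to zero, so
\begin{align*}
\limsup_{i\to\infty}d(Rz,x_{n_i})\leq\limsup_{i\to\infty}d(z,x_{n_i}).
\end{align*}
Therefore $Rz=z$, and $\{d(z,x_n)\}$ converges. Lemma~\ref{lem:Delta} completes the proof.
\end{proof}

\section{Ray's theorem in $\CAT(1)$ spaces}\label{sec:Ray}

The following structure theorem is the main step toward Theorems~\ref{thm:admissible} and~\ref{thm:general}.

\begin{theorem}\label{thm:orthant}
Let $X$ be a complete $\CAT(1)$ space, $A$ a nonempty subset of $X$ with $\diam A\leq\pi/2\leq\rad A$, and $\{\delta_n\}$ a sequence of positive numbers. Then there exist a sequence $\{y_n\}$ in $A$ and nonexpansive mappings $E\colon S_+\to X$ and $P\colon X\to S_+$ such that
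\begin{align}\label{eq:orthant-a}
Ee_n=y_n\quad\textrm{and}\quad\norm{Py_n-e_n}\leq\delta_n
\end{align}
for all $n\in\N$. Moreover,
\begin{align}\label{eq:orthant-b}
(PEb)_n\geq b_n-\delta_n\quad\textrm{and}\quad
\norm{PEb-b}^2\leq2\Bigl(\sum_{k=1}^{\infty}\delta_k^2\Bigr)^{1/2}
\end{align}
for all $b\in S_+$ and $n\in\N$.
\end{theorem}

\begin{proof}
Let $Y$ be the cone over $X$, and let $K$ be as in Lemma~\ref{lem:acute}. Put
\begin{align*}
\varepsilon_n=2^{-n}\min\{1,\delta_1^2,\dots,\delta_n^2\},
\end{align*}
so that $\sum_{n>j}\varepsilon_n\leq\delta_j^2/2$ for all $j\in\N$.

We begin by choosing, inductively, the points $y_n\in A$ together with nonexpansive mappings $\varphi_n$ of the Euclidean cubes $[1,2]^n$ into $K$. Let $y_1\in A$ be arbitrary and put $\varphi_1(a_1)=a_1y_1$. Let $n\geq2$, and suppose that $y_1,\dots,y_{n-1}$ and $\varphi_{n-1}$ have been chosen. The image $L$ of $\varphi_{n-1}$ is compact, and the mappings $v\mapsto v+\varepsilon_ny_j$ are continuous by Lemma~\ref{lem:cone}(iv). So Lemma~\ref{lem:acute}(ii) provides $y_n\in A$ such that
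\begin{align}\label{eq:choice}
\ip{v+\varepsilon_ny_j}{y_n}\leq\frac{\varepsilon_n^2}{4}
\end{align}
for all $v\in L$ and $j<n$. In particular, $0\leq\ip{v}{y_n}\leq1$ for all $v\in L$. We may therefore define
\begin{align*}
\varphi_n(a_1,\dots,a_n)=Q_{y_n}\bigl(\varphi_{n-1}(a_1,\dots,a_{n-1}),a_n\bigr).
\end{align*}
This mapping takes its values in $K$ and is nonexpansive by~\eqref{eq:Q-b}.

The point $\varphi_n(a_1,\dots,a_n)$ has the form $v+sy_n$, where $v=\varphi_{n-1}(a_1,\dots,a_{n-1})$ and $0\leq s\leq2$. By~\eqref{eq:choice} and Lemma~\ref{lem:acute}(iii) with $t=\varepsilon_n$,
\begin{align*}
0\leq\ip{\varphi_n(a_1,\dots,a_n)}{y_j}-\ip{\varphi_{n-1}(a_1,\dots,a_{n-1})}{y_j}\leq\varepsilon_n
\end{align*}
for all $j<n$. Since $\ip{\varphi_j(a_1,\dots,a_j)}{y_j}=a_j$, it follows that
\begin{align}\label{eq:coordinates}
a_j\leq\ip{\varphi_m(a)}{y_j}\leq a_j+\frac{\delta_j^2}{2}
\end{align}
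whenever $j\leq m$ and $a\in[1,2]^m$.

We next construct $P$. For $v\in Y$, the function $a\mapsto\ip{\varphi_m(a)}{v}$ is Lipschitz and hence differentiable almost everywhere. Define
\begin{align*}
G^m(v)=\int_{[1,2]^m}\nabla_a\ip{\varphi_m(a)}{v}\,da\in\R^m.
\end{align*}
Then $G^m(rv)=rG^m(v)$ for all $r\geq0$. By Lemma~\ref{lem:cone}(i), the function
\begin{align*}
a\mapsto\ip{\varphi_m(a)}{v}-\ip{\varphi_m(a)}{w}
\end{align*}
is $D(v,w)$-Lipschitz. Since the cube has volume one, we obtain
\begin{align*}
\norm{G^m(v)-G^m(w)}\leq D(v,w).
\end{align*}
Integrating first with respect to $a_j$ and using~\eqref{eq:coordinates} on the faces $a_j=1$ and $a_j=2$, we see that the $j$th coordinate of $G^m(y_j)$ is at least $1-\delta_j^2/2$ for all $m\geq j$.

Fix a free ultrafilter on $\N$. Let $G_j(v)$ be the limit along it, with respect to $m$, of the $j$th coordinate of $G^m(v)$. This limit exists because $\norm{G^m(v)}\leq\abs{v}$. Passing to the limit in finitely many coordinates at a time, we find that $G=(G_1,G_2,\dots)$ maps $Y$ into $\ell^2$ and satisfies
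\begin{align}\label{eq:G}
G(rv)=rG(v),\qquad\norm{G(v)-G(w)}\leq D(v,w),\qquad G_j(y_j)\geq1-\frac{\delta_j^2}{2}.
\end{align}
For $x\in X$, we have $\norm{G(x)}\leq1$, and we put $N(x)=(1-\norm{G(x)}^2)^{1/2}$. If $x,x'\in X$ and $r>0$, then the inequality $\norm{rG(x)-G(x')}^2\leq D(rx,x')^2$ can be written as
\begin{align*}
2\bigl(\ip{x}{x'}-G(x)\cdot G(x')\bigr)\leq rN(x)^2+\frac{1}{r}N(x')^2.
\end{align*}
Taking the infimum over $r$, we obtain
\begin{align}\label{eq:lift}
\ip{x}{x'}\leq G(x)\cdot G(x')+N(x)N(x').
\end{align}
Now define
\begin{align*}
Px=\Bigl(\sqrt{G_1(x)^2+N(x)^2},\,\abs{G_2(x)},\,\abs{G_3(x)},\,\dots\Bigr)\in S_+.
\end{align*}
By~\eqref{eq:lift} and the Cauchy--Schwarz inequality in $\R^2$, we have $Px\cdot Px'\geq\ip{x}{x'}$. Hence $\rho(Px,Px')\leq d(x,x')$. It also follows from~\eqref{eq:G} that
\begin{align*}
\norm{Py_n-e_n}^2=2-2(Py_n)_n\leq\delta_n^2.
\end{align*}

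We now construct $E$. For $b\in\ell^2$ with nonnegative entries, define points $E_n(b)\in K$ by $E_0(b)=0$ and
\begin{align*}
E_n(b)=Q_{y_n}\Bigl(E_{n-1}(b),\sqrt{\ip{E_{n-1}(b)}{y_n}^2+b_n^2}\,\Bigr).
\end{align*}
We use~\eqref{eq:Q-a},~\eqref{eq:Q-b}, and the elementary inequality
\begin{align*}
\Bigl(\sqrt{\alpha^2+s^2}-\sqrt{\beta^2+t^2}\Bigr)^2\leq(\alpha-\beta)^2+(s-t)^2
\end{align*}
to obtain, by induction,
\begin{align}\label{eq:En}
\abs{E_n(b)}^2=\sum_{j=1}^nb_j^2\quad\textrm{and}\quad
D\bigl(E_n(b),E_n(b')\bigr)^2\leq\sum_{j=1}^n(b_j-b_j')^2.
\end{align}
If $b_n=0$, then $E_n(b)=E_{n-1}(b)$, because $\ip{E_{n-1}(b)}{y_n}\geq0$. Thus, for $m>n$, we have $E_n(b)=E_m(b_1,\dots,b_n,0,0,\dots)$, and so
\begin{align*}
D\bigl(E_m(b),E_n(b)\bigr)^2\leq\sum_{j>n}b_j^2.
\end{align*}
Since $Y$ is complete, the limit $Eb=\lim_nE_n(b)$ exists. For the same reason as above, $Ee_n=E_n(e_n)=y_n$. If $b,b'\in S_+$, then~\eqref{eq:En} shows that $Eb,Eb'\in X$ and $\ip{Eb}{Eb'}\geq b\cdot b'\geq0$. Hence $d(Eb,Eb')\leq\rho(b,b')$. This completes the proof of~\eqref{eq:orthant-a}.

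It remains to verify~\eqref{eq:orthant-b}. Since $PE$ is nonexpansive and $\norm{PEe_n-e_n}\leq\delta_n$, we have
\begin{align*}
(PEb)_n=PEb\cdot e_n\geq PEb\cdot PEe_n-\delta_n\geq b\cdot e_n-\delta_n=b_n-\delta_n.
\end{align*}
Multiplying by $b_n$ and summing gives $PEb\cdot b\geq1-(\sum_k\delta_k^2)^{1/2}$, which is the second inequality in~\eqref{eq:orthant-b}.
\end{proof}

We can now prove the two main theorems, beginning with the second.

\begin{proof}[The proof of Theorem~\ref{thm:general}]
It is clear that~(i) implies~(ii).

Assume~(ii), and let $T$ be a nonexpansive mapping with an orbit $\{T^nx\}$ of diameter at most $\pi/2$. By Lemma~\ref{lem:center}, this orbit has a unique asymptotic center $z$. Since $d(Tz,T^{n+1}x)\leq d(z,T^nx)$, the point $Tz$ is also an asymptotic center. Hence $Tz=z$, and~(iii) holds.

Suppose finally that~(i) fails. Apply Theorem~\ref{thm:orthant} with $\delta_n=2^{-n}$. Let $\sigma$ be the shift on $S_+$, given by $\sigma(b_1,b_2,\dots)=(0,b_1,b_2,\dots)$, and put
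\begin{align*}
T=E\sigma P.
\end{align*}
This is a nonexpansive mapping of $X$ into $E(S_+)$. Since $\diam E(S_+)\leq\pi/2$, the orbit of any point of $E(S_+)$ has diameter at most $\pi/2$.

Assume that $Tx=x$ for some $x\in X$, and put $a=Px$. Then $a=PE\sigma a$, and~\eqref{eq:orthant-b} yields
\begin{align*}
a_{n+1}\geq(\sigma a)_{n+1}-2^{-n-1}=a_n-2^{-n-1}
\end{align*}
for all $n\in\N$. Thus $a_m\geq a_n-2^{-n}$ for all $m>n$. Letting $m\to\infty$, we get $0\leq a_n\leq2^{-n}$. Hence $\norm{a}^2\leq1/3$, which contradicts $a\in S_+$. So $T$ has no fixed point, and~(iii) fails.
\end{proof}

\begin{proof}[The proof of Theorem~\ref{thm:admissible}]
Clearly~(i) implies~(ii), and~(ii) implies~(v) by Lemma~\ref{lem:iteration}.

Suppose that a sequence $\{x_n\}$ in $X$ is not spherically bounded. Then $X$ has more than one point, and admissibility gives $\limsup_nd(y,x_n)=\pi/2$ for all $y\in X$. So every point is an asymptotic center, and $\{x_n\}$ is not $\Delta$-convergent. Consequently, under~(v), the orbits of every firmly vicinal mapping are spherically bounded, and~(iv) follows from Lemma~\ref{lem:iteration}.

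By Lemma~\ref{lem:resolvent}, (iv) implies~(iii). Finally, (iii) implies~(i) by Theorem~\ref{thm:general}, applied with $A=X$.
\end{proof}

\section{Three corollaries of Theorem~\ref{thm:general}}\label{sec:cor}

Closed balls of radius $\pi/2$ are the largest balls that are convex in every $\CAT(1)$ space. The first corollary decides which of them have the fixed point property.

\begin{corollary}\label{cor:ball}
Let $X$ be a complete $\CAT(1)$ space with a point $o$ such that $d(o,x)\leq\pi/2$ for all $x\in X$. Then the following hold.
\begin{enumerate}
\item[(i)] $X$ has the fixed point property if and only if $\rad A<\pi/2$ for every nonempty subset $A$ of $X$ with $\diam A\leq\pi/2$;
\item[(ii)] if $X$ has the fixed point property, then some point of $X$ is fixed by all isometries of $X$ onto itself.
\end{enumerate}
\end{corollary}

\begin{proof}
If $T$ is nonexpansive and $m\geq n$, then $d(T^no,T^mo)\leq d(o,T^{m-n}o)\leq\pi/2$. Thus~(i) follows from Theorem~\ref{thm:general}.

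To prove~(ii), let $Z$ be the set of all points that can serve as $o$. It is invariant under surjective isometries and has diameter at most $\pi/2$. By~(i), $\rad Z<\pi/2$. Hence $Z$ has a unique circumcenter~\cite[II.2.7]{BH}, which is the required point.
\end{proof}

\begin{remark}
A finite dimensional complete $\CAT(1)$ space of diameter at most $\pi/2$ has radius less than $\pi/2$; see~\cite{BL,FNS}. Applying this to closed convex hulls, we see that the condition in~(i) holds whenever $X$ is finite dimensional. In that case, the conclusion of~(ii) and the use of the set $Z$ are due to Balser and Lytchak~\cite{BL}.
\end{remark}

For Hilbert spheres, no restriction on the size of the set is needed.

\begin{corollary}\label{cor:sphere}
A nonempty closed convex subset $X$ of a Hilbert sphere $S_H$ has the fixed point property if and only if $X\neq-X$ and no sequence in $X$ converges weakly to $0$ in $H$.
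\end{corollary}

\begin{proof}
The set $M=\{rx:r\geq0,\ x\in X\}$ is a closed convex cone in $H$, and so it is weakly closed.

If $X=-X$, then $x\mapsto-x$ is an isometry of $X$ without fixed points. Suppose next that a sequence $\{z_n\}$ in $X$ converges weakly to $0$. Passing to a subsequence, we may assume that $\abs{z_k\cdot z_l}\leq2^{-l-2}$ whenever $k<l$. The points
\begin{align*}
v_i=\sum_{k=i}^{\infty}2^{i-k}z_k
\end{align*}
belong to $M$ and converge weakly to $0$. For $i\leq j$, separating the diagonal and off-diagonal terms gives
\begin{align*}
v_i\cdot v_j\geq2^{i-j}-4\cdot2^{-j-2}\geq2^{i-j-1}.
\end{align*}
Hence $\{v_i/\norm{v_i}\}$ is a sequence in $X$ of diameter at most $\pi/2$ which converges weakly to $0$. It is not spherically bounded, so $X$ fails the fixed point property by Theorem~\ref{thm:general}.

Conversely, suppose that both conditions hold. Take $v\in X$ with $-v\notin X$, and let $w$ be the point of $M$ nearest to $-v$. Then $v+w$ is a nonzero element of $M$, and $(v+w)\cdot x\geq0$ for all $x\in M$. So Corollary~\ref{cor:ball} applies with $o=(v+w)/\norm{v+w}$.

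If $X$ failed the fixed point property, Theorem~\ref{thm:orthant} would therefore provide a sequence $\{y_n\}$ in $X$ and a nonexpansive mapping $P\colon X\to S_+$ with $\norm{Py_n-e_n}\to0$. Then
\begin{align*}
x\cdot y_n\leq Px\cdot Py_n\to0
\end{align*}
for all $x\in X$. A weak cluster point $y$ of $\{y_n\}$ lies in $M$ and thus satisfies $y\cdot y\leq0$. Hence $\{y_n\}$ converges weakly to $0$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:kappa}
Let $\kappa>0$, and let $X$ be a complete $\CAT(\kappa)$ space with $\diam X\leq\pi/(2\sqrt{\kappa})$. Then $X$ has the fixed point property if and only if $\rad X<\pi/(2\sqrt{\kappa})$.
\end{corollary}

\begin{proof}
The space $(X,\sqrt{\kappa}\,d)$ is a complete $\CAT(1)$ space of diameter at most $\pi/2$ with the same nonexpansive mappings as $(X,d)$. The assertion follows from Theorem~\ref{thm:general}.
\end{proof}

\begin{remark}
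The restrictions on size in Corollaries~\ref{cor:ball}(i) and~\ref{cor:kappa} cannot be relaxed. Let $1<\theta<2$, and consider the complete $\CAT(1)$ space $(S_+,\theta\rho)$, whose diameter is $\theta\pi/2$.

The face spanned by $e_1,\dots,e_k$ has the fixed point property by Brouwer's theorem. Its radius is $\theta\arccos(1/\sqrt{k})$, which exceeds $\pi/2$ for large $k$. So Corollary~\ref{cor:kappa} fails for every larger bound on the diameter.

The whole space fails the fixed point property, because of the shift. Nevertheless, it satisfies the condition in Corollary~\ref{cor:ball}(i). Indeed, let $A$ have diameter at most $\pi/2$ with respect to $\theta\rho$. Then $b\cdot b'\geq c$ for all $b,b'\in A$, where $c=\cos(\pi/(2\theta))>0$. The point $w$ of least norm in the closed convex hull of $A$ in $\ell^2$ satisfies $w\cdot b\geq\norm{w}^2\geq c$ for all $b\in A$. Taking $w/\norm{w}$ as a center, we obtain $\rad A\leq\theta\arccos\sqrt{c}<\pi/2$.
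\end{remark}

\end{document}
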